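# Consistency of the Estimated VC Dimension via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mpoudeu and Clarke estimate the Vapnik-Chervonenkis dimension of a regression model by fitting a curve to averages of $W$ bootstrap replicates. Their main theorem says that the probability of a given error is $O(1/W)$. We prove it in a few lines from the triangle inequality and Markov's inequality. The same argument gives the exponential rate they conjectured. We also correct the deviation bound that motivates their curve.

## 1. Estimated Complexity and Its Consistency

The dimension introduced by Vapnik and Chervonenkis (1971), written $d_{VC}$ here, is hard to calculate for most model classes. Vapnik et al. (1994) proposed measuring it instead. One records the discrepancy between empirical risks on two half-samples at several sample sizes, called design points. One then fits a theoretical curve, indexed by the dimension, by least squares.

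McDonald et al. (2011) proved exponential concentration for this estimator in classification, assuming that the mean discrepancy lies on the theoretical curve. Their proof starts from the basic inequality of least squares. It controls the resulting empirical process with covering numbers, an entropy integral, and peeling.

Mpoudeu and Clarke (2018), henceforth MC, carried the method over to regression. Their consistency result consists of their Theorem 5, for the fitted curve, and their Theorem 6, for the fitted dimension. (All our references to MC concern the arXiv text.) Their proof is the simplest one we know of in the literature. It expands two sums of squares to reach the basic inequality, applies Cauchy-Schwarz, bounds one factor by the radius of the family of curves, and finishes with Markov's inequality. The rate obtained is $O(1/W)$. MC conjectured that the empirical process techniques of McDonald et al. could be adapted to give $O(e^{-\gamma W})$.

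Our approach is to leave the distances unsquared. The fitted curve is at least as close to the data as the true curve is, so the distance between the two curves is at most twice the size of the noise. This removes the expansion, the cross term, the radius, and any need for compactness, and it gives both rates at once. The device is the classical one for minimum distance estimators; see Wolfowitz (1957). Exponential bounds for nonlinear least squares are also long established; see Prakasa Rao (1984). Our contribution is the observation that the minimum distance argument suffices for the whole of MC's consistency result and for their conjectured rate.

MC motivate their curve by a deviation inequality, their Theorem 1, which they also describe as a main result. It is false as printed. In Subsec. 2.1 we give a counterexample and a short proof of a corrected statement. In Subsec. 2.2 we define the estimator. Sec. 3 contains the consistency proof, which does not use Subsec. 2.1. Sec. 4 discusses the scope of the results.

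## 2. The Criterion Used to Estimate the VC Dimension

### 2.1 A deviation bound for discretized losses

Let $Z_1,\ldots,Z_{2n}$ be independent and identically distributed, with first half $D^1$ and second half $D^2$. Let $Q(z,\alpha)\in[0,B)$ be a loss indexed by $\alpha\in\Lambda$. Cutting $[0,B)$ into $m$ equal intervals and rounding to their midpoints gives

$$
Q^m(z,\alpha)=\frac{B}{2m}+\frac Bm\sum_{j=1}^{m-1}\mathbb I\left[Q(z,\alpha)\ge \frac{jB}{m}\right]. \tag{1}
$$

Write $\nu_k(\alpha)$ for the average of $Q^m(\cdot,\alpha)$ over $D^k$, and $\rho(\alpha)$ for its expectation. Put

$$
G=\sup_{\alpha_1,\alpha_2}\,[\nu_2(\alpha_1)-\nu_1(\alpha_2)],
\qquad
\omega=\sup_\alpha\rho(\alpha)-\inf_\alpha\rho(\alpha).
$$

As in MC, suprema are taken to be measurable.

Assume $1\le d_{VC}\le 2n$. Under either usual definition of $d_{VC}$ for real-valued functions, the sets $\{z:Q(z,\alpha)\ge t\}$, $\alpha\in\Lambda$, form a class of VC dimension at most $d_{VC}$ for each fixed $t$ (Baraud, 2016, Propositions 1 and 2). By the lemma of Sauer (1972), such a class picks out at most

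$$
N=(2ne/d_{VC})^{d_{VC}}
$$

subsets of any $2n$ points.

Theorem 1 of MC asserts that, for $\epsilon\ge0$,

$$
P(G\ge\epsilon)\le 2mN\exp(-n\epsilon^2/m^2). \tag{2}
$$

For a counterexample, predict the response $Y\equiv0$ by a constant $\alpha\in[0,3/4]$ under squared loss, and take $B=1$ and $m=2$. Then $d_{VC}=1$ and $G=1/2$ for every sample. At $\epsilon=1/2$ and $n=200$, the left side of (2) is $1$ and the right side is below $0.02$. The permutation argument in MC breaks down because moving an observation to the other half changes the parameter at which its loss is evaluated. The repair is to subtract $\omega$ and to account for the scale of the loss.

**Theorem 1.** *Let $m\ge2$ and $b=B(m-1)/m$. For every $\epsilon\ge0$,*

$$
P(G\ge\omega+\epsilon)\le N\exp\left(-\frac{n\epsilon^2}{8b^2}\right). \tag{3}
$$

*Moreover,*

$$
\omega\le EG\le\omega+2\sqrt2\,b\,\sqrt{\frac{d_{VC}}{n}\log\frac{2ne}{d_{VC}}}. \tag{4}
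$$

**Remark:** The ingredients are standard. For the reduction to level sets see Baraud (2016). For symmetrization of exponential moments by Jensen's inequality see, for example, Portier (2026).

**Proof.** Let $T=\sup_\alpha[\nu_2(\alpha)-\nu_1(\alpha)]$, and let $T_j$ be the same supremum with $Q^m$ replaced by the $j$-th indicator in (1).

Exchanging $Z_i$ and $Z_{n+i}$ preserves the law of the sample. Hence $T_j$ has the law of $\max_a n^{-1}\sum_i s_ia_i$. Here the $s_i$ are independent fair signs, independent of the data, and $a$ ranges over at most $N$ data-dependent vectors in $\{-1,0,1\}^n$. Bounding a maximum by a sum gives, for $\lambda\ge0$,

$$
Ee^{\lambda T_j}\le N\cosh^n(\lambda/n)\le Ne^{\lambda^2/(2n)}.
$$

By (1), $T/b$ is at most the average of $T_1,\ldots,T_{m-1}$. By independence of the two halves,

$$
G-\omega\le\sup_\alpha(\nu_2-\rho)+\sup_\alpha(\rho-\nu_1)\le E(T\mid D^2)+E(T\mid D^1).
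$$

Convexity of the exponential therefore gives

$$
Ee^{\lambda(G-\omega)/(2b)}\le Ee^{\lambda T/b}\le Ne^{\lambda^2/(2n)}.
$$

Markov's inequality with $\lambda=n\epsilon/(2b)$ yields (3). Jensen's inequality with $\lambda=\sqrt{2n\log N}$ yields the upper bound in (4). The lower bound holds because $EG\ge\rho(\alpha_1)-\rho(\alpha_2)$ for all $\alpha_1,\alpha_2$. ∎

This determines when (2) is true for losses scaled so that $B\le1$. For $m=1$ we have $G=\omega=0$ and (2) is trivial. For $m\ge2$, the inequality $m-1\le m^2/4$ gives $8b^2\le m^2$. So, if $\omega=0$, then (3) implies (2), even without the factor $2m$. If $\omega>0$, the law of large numbers for one suitable pair $(\alpha_1,\alpha_2)$ gives $P(G\ge\omega/2)\to1$, and (2) fails for large $n$.

### 2.2 The least squares estimator

Take design points $n_1,\ldots,n_L$. For $\theta=(d,c)$, let $\phi_\theta\in\mathbb R^L$ have coordinates of the form appearing in (4):

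$$
\phi_\theta(n_l)=c\sqrt{\frac{d}{n_l}\log\frac{2n_le}{d}}.
$$

The parameter ranges over any set $\Theta\subseteq(0,M]\times(0,\infty)$ containing the true value $\theta_0=(d_{VC},c_0)$. We take $M\le2e\min_l n_l$ so that the curves are real. MC's theorems concern the case where $c$ is fixed at $c_0$ and the curves are restricted to a ball of radius $R$ about $\phi_{\theta_0}$. That is one choice of $\Theta$.

At each design point, MC's bootstrap returns values $r_1(n_l),\ldots,r_W(n_l)$. Set

$$
\hat\xi(n_l)=\frac1W\sum_{i=1}^W r_i(n_l),\qquad
\varepsilon=\hat\xi-\phi_{\theta_0},\qquad
\|v\|_L^2=\frac1L\sum_{l=1}^L v(n_l)^2 .
$$

The estimator $\hat\theta=(\hat d_{VC},\hat c)$ is a measurable minimizer of $\|\hat\xi-\phi_\theta\|_L$ over $\Theta$. Our upper bounds use only that $\hat\theta$ fits at least as well as $\theta_0$.

## 3. A Short Proof of Consistency

MC's hypothesis is the following.

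**(A)** The $r_i(n_l)$ are independent, and $r_i(n_l)$ is normal with mean $\phi_{\theta_0}(n_l)$ and variance $\sigma^2>0$.

As in their proof, $\sigma^2$ is the variance of a single replicate. Thus the coordinates of $\varepsilon$ are independent centered normals with variance $\sigma^2/W$.

**Theorem 2.** *Under (A), for all $L,W\ge1$ and $\delta>0$,*

$$
P\left(\|\phi_{\hat\theta}-\phi_{\theta_0}\|_L\ge\delta\right)\le p(\delta):=\min\left\{\frac{4\sigma^2}{W\delta^2},\ \left(\sqrt2\,e^{-W\delta^2/(16\sigma^2)}\right)^L\right\}. \tag{5}
$$

**Remark:** The first bound gives Theorem 5 of MC, and the second gives their conjectured rate. Since (5) is a finite-sample statement, no relation among $n$, $m$, $L$ and $W$ is required.

**Proof.** By the triangle inequality and the definition of $\hat\theta$,

$$
\|\phi_{\hat\theta}-\phi_{\theta_0}\|_L\le\|\phi_{\hat\theta}-\hat\xi\|_L+\|\hat\xi-\phi_{\theta_0}\|_L\le2\|\varepsilon\|_L. \tag{6}
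$$

So the event in (5) implies $V\ge LW\delta^2/(4\sigma^2)$, where $V=LW\|\varepsilon\|_L^2/\sigma^2$ is $\chi^2_L$. Apply Markov's inequality to $V$ and to $e^{V/4}$, whose means are $L$ and $2^{L/2}$. ∎

The first bound uses only $EV\le L$. It therefore holds without normality, and under any dependence between design points, provided the replicates at each point are uncorrelated with the stated mean and with variance at most $\sigma^2$.

To pass from curves to dimensions, MC fix $c=c_0$ and assume a lower Lipschitz condition. Namely, there are constants $\kappa_l\ge0$, not all zero, such that

$$
|\phi_{(d,c_0)}(n_l)-\phi_{\theta_0}(n_l)|\ge\kappa_l\,|d-d_{VC}| \tag{7}
$$

for every $l$ and every admissible $d$. Put $\kappa=(L^{-1}\sum_l\kappa_l^2)^{1/2}$.

**Theorem 3.** *Suppose $c$ is fixed at $c_0$ and that (A) and (7) hold. For every $\delta>0$,*

$$
P\left(|\hat d_{VC}-d_{VC}|\ge\delta\right)\le p(\kappa\delta)\le\frac{4\sigma^2}{\kappa^2\delta^2W}. \tag{8}
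$$

**Proof.** By (7), the event implies $\|\phi_{\hat\theta}-\phi_{\theta_0}\|_L\ge\kappa\delta$. Apply Theorem 2. ∎

This gives Theorem 6 of MC and completes the proof of their consistency result. The last step is the same as theirs and that of McDonald et al. (2011).

The constant in MC's statement needs a comment. They print the bound as

$$
\frac{2R^2\sigma^2}{\delta^2\tilde\kappa W}\sum_{s=1}^S2^s,\qquad \tilde\kappa=\Big(L^{-1}\sum_l\kappa_l\Big)^{1/2},
$$

without specifying $S$. Inequality (8) implies this bound for all $\delta$ and $W$ as soon as $\sum_{s\le S}2^s\ge2\tilde\kappa/(R\kappa)^2$. Some such dependence of $S$ on the problem is unavoidable. Multiplying the replicates, $c_0$, $\sigma$, $R$ and the $\kappa_l$ by a small $t>0$ leaves $\hat d_{VC}$ unchanged, but multiplies the printed bound by $t^{7/2}$.

Condition (7) holds automatically when $M<2\min_l n_l$. Indeed,

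$$
\frac{\partial}{\partial d}\phi_{(d,c_0)}(n_l)=\frac{c_0}{2\sqrt{n_ld}}\cdot\frac{u}{\sqrt{1+u}},\qquad u=\log\frac{2n_l}{d},
$$

is then positive and decreasing on $(0,M]$, so its value at $d=M$ serves as $\kappa_l$.

In their computations MC also fit $c$, although their proof keeps it fixed. A change in $c$ can partly offset a change in $d$, so this case needs its own argument. Two distinct design points are enough, and (7) is not needed.

**Proposition 4.** *Assume (A), let $\Theta$ be arbitrary, and fix a design with $n_1<n_2$. For every $\delta>0$ there is $g>0$, independent of $W$, such that $P(|\hat d_{VC}-d_{VC}|\ge\delta)\le p(g)$.*

**Proof.** The nonzero planar vector $v_\theta=(\phi_\theta(n_2),\phi_\theta(n_1))$ has polar angle $\psi(d)\in[0,\pi/2)$, where

$$
\tan^2\psi(d)=\frac{n_2}{n_1}\left(1-\frac{\log(n_2/n_1)}{\log(2n_2e/d)}\right).
$$

This angle does not depend on $c$ and is strictly decreasing in $d$. So there is $\eta\in(0,\pi/2)$ such that $|d-d_{VC}|\ge\delta$ implies $|\psi(d)-\psi(d_{VC})|\ge\eta$. For such $d$ and any $c$,

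$$
\|\phi_\theta-\phi_{\theta_0}\|_L\ge L^{-1/2}|v_\theta-v_{\theta_0}|\ge L^{-1/2}|v_{\theta_0}|\sin\eta=:g.
$$

Apply Theorem 2. ∎

Finally, (6) gives the exact error exponent when one selects from a finite list of dimensions. (For error exponents in general discrete parameter models, see Choirat and Seri, 2012.) Fix $c=c_0$ and the design. Suppose the nearest competing curve is at distance $g>0$ from $\phi_{\theta_0}$, and put $x=g\sqrt{LW}/(2\sigma)$. The component of $\varepsilon$ in the direction of that curve is centered normal with variance $\sigma^2/(LW)$. When it exceeds $g/2$, the competitor fits strictly better than the truth. Together with (6), this gives

$$
P\big(\mathcal N(0,1)>x\big)\le P(\hat d_{VC}\ne d_{VC})\le P(\chi^2_L\ge x^2).
$$

The logarithms of both outer terms are asymptotic to $-x^2/2$. Hence

$$
\lim_{W\to\infty}\frac1W\log P(\hat d_{VC}\ne d_{VC})=-\frac{Lg^2}{8\sigma^2}.
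$$

## 4. Concluding Remarks

The consistency of MC's estimator rests on the deterministic inequality (6). The mean of a chi-square variable turns it into their $O(1/W)$ rate, and an exponential moment turns it into the rate they conjectured. The size of the family of curves plays no role.

There are two limits to what has been shown. First, (5) is informative for $\delta$ of order $W^{-1/2}$ or larger. This covers MC's statements, in which $\delta$ is fixed. It does not recover the finer scale $(LW)^{-1/2}$ that McDonald et al. (2011) reach in classification by entropy methods.

Second, (A) is an assumption here, as it is in MC. An upper bound such as (4) does not show that the bootstrap replicates have mean $\phi_{\theta_0}$. Inequality (6) remains valid when they do not, but $\varepsilon$ then contains a bias that more replicates will not remove.

## References

Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10:1709–1728, 2016. arXiv:1411.5571, whose numbering we use.

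C. Choirat and R. Seri. Estimation in discrete parameter models. *Statistical Science*, 27:278–293, 2012.

D. J. McDonald, C. R. Shalizi, and M. Schervish. Estimated VC dimension for risk bounds. arXiv:1111.3404, 2011.

M. Mpoudeu and B. Clarke. Model selection via the VC dimension. arXiv:1808.05296, 2018. A revised version appeared in *Journal of Machine Learning Research*, 20(88):1–26, 2019.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

B. L. S. Prakasa Rao. On the exponential rate of convergence of the least squares estimator in the nonlinear regression model with Gaussian errors. *Statistics & Probability Letters*, 2:139–142, 1984.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

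V. Vapnik, E. Levin, and Y. Le Cun. Measuring the VC-dimension of a learning machine. *Neural Computation*, 6:851–876, 1994.

J. Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 28:75–88, 1957.
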